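# Matching Every Exploration Algorithm by Planning in One Reference Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative Dual Policy Optimization (CDPO; Zhang, 2022) plans in a single reference model and is claimed to have at most three times the Bayesian regret of posterior sampling (PSRL). We give a two-model counterexample to this claim. We then show that a different dual update competes with **every** algorithm, including the Bayes-optimal one, under **every** prior.

For a class $\mathcal F$ of MDPs with horizon $H$, its regret over $T$ episodes is $O(K\cdot\mathrm{OPT}+\sqrt{KT})$, where $K=\kappa\log(|\mathcal F|T)\log T$. The numbers of states and actions and the eluder dimension do not appear. Ordinary planning in one MDP gives $\kappa=H$. For explicitly given models, $\kappa=O(H^\varepsilon)$ is attained in polynomial time and $\kappa=O(\log H)$ in quasi-polynomial time. For deterministic dynamics the factor improves to $O(\log H\cdot\log(|\mathcal F|T))$. Under a standard complexity assumption, the exponent two of this squared logarithm is optimal.

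## 1 Introduction

Guarantees in model-based reinforcement learning (MBRL) usually describe the hardest prior over a model class. The $\tilde O(\sqrt{d_Kd_ET})$ regret of PSRL [2] is an example. It becomes vacuous when the eluder dimension $d_E$ is large, even if the problem at hand is easy.

Zhang [1] proposed replacing the sampled model of PSRL with a stable reference model. The main theorem of that paper says that this costs at most a factor of three. We show that the theorem fails as stated. PSRL is also a weak benchmark, since its regret can be linear when the optimal regret is constant.

We therefore compare with the Bayes-optimal algorithm. The obstacle in MDPs is computational. There are exponentially many policies, and even maximizing the posterior expected value of one episode is PSPACE-hard [12].

We present *Robust-Reference Dual Policy Optimization* (RDPO), which never solves that problem. Its reference model is a median of the posterior, taken separately at each state-action pair. This one MDP represents the posterior under all policies at once, with no loss in the horizon. RDPO plans in it with a reward for exposing disagreement between models.

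Theorem 5.1 compares RDPO with every algorithm, and Theorem 5.2 transfers the regret bounds of PSRL to it. Theorem 5.4 shows that no efficient method competes with every algorithm within a constant factor.

## 2 Background

### 2.1 Model-Based Reinforcement Learning

A model $f\in\mathcal F$ is a transition kernel on states $\mathcal S$ and actions $\mathcal A$. An episode starts from a known distribution and reveals the trajectory $(s_0,a_0,\dots,s_H)$. Rewards are known, and every state-action sequence has return $\sum_{h<H}r_h(s_h,a_h)\in[0,1]$. The discounted setting of [1] corresponds to $r_h=(1-\gamma)\gamma^hr$, up to a truncation error of $\gamma^H$ per episode.

Policies may be randomized and history-dependent. Write $P^f_\pi$ for the trajectory law, $V^f_\pi$ for the expected return, and $\pi_f$ for an optimal policy of $f$. The true model is $f^*\sim\phi$. The posterior before episode $t$ is $\phi_t$, and $\mathbb E_t$ is expectation given the history before that episode. In infinite spaces, we assume that the optima used by the algorithm are attained measurably.

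We use the Hellinger distance, $D^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le2$. It satisfies $D_{\rm TV}\le D$ and $D^2\le\mathrm{KL}$. The symbol $\lesssim$ hides universal constants only.

### 2.2 Cumulative Regret and Model Capacity

An algorithm $\mathbb A$ selects each policy $\pi_t$ from past episodes, and

$$\mathrm{BayesRegret}(T,\mathbb A,\phi)=\mathbb E\sum_{t=1}^T\big(V^{f^*}_{\pi_{f^*}}-V^{f^*}_{\pi_t}\big).$$

Let $\mathrm{OPT}$ be the infimum over $\mathbb A$.

Let $\mathcal C$ be a known bound on the mutual information between the model and $T$ episodes, valid for all priors and algorithms. One may always take $\mathcal C=\log|\mathcal F|$. Under additive $\mathcal N(0,\sigma^2I)$ noise, the covering argument of [19] allows

$$\mathcal C=\log N(\mathcal F,\alpha)+TH\alpha^2/(2\sigma^2),$$

where $N$ is the uniform covering number of the mean functions. This is $\tilde O(d_K)$ for Kolmogorov dimension $d_K\ge1$.

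## 3 Provable Model-Based Reinforcement Learning

**Optimism and Posterior Sampling.** Optimistic planning has nearly horizon-free eluder bounds [3]. Goo and Hong [4] show that PSRL attains the minimax rate in tabular and linear mixture MDPs under arbitrary priors. These results concern worst-case rates, which may far exceed $\mathrm{OPT}$.

For example, following [5], let one of $2T$ guesses, chosen uniformly, pay $1$ and the others $0$. Add an action that pays $0$ and reveals the right guess. Then $\mathrm{OPT}\le1$. PSRL never takes that action and has regret at least $T/2$.

**Information-Based Exploration.** Information-directed sampling [5] trades regret against information. Hao and Lattimore [6] implement a regularized version by planning in the posterior mean MDP, for priors independent across layers. The decision-estimation coefficient [7, 8] determines minimax regret up to a gap involving $\log|\mathcal F|$. Its general algorithms solve a game over all policies and models.

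**Comparison with the Bayes-Optimal Algorithm.** Kolter and Ng [9] obtain near-Bayesian behavior for tabular MDPs with Dirichlet priors. Sellke and Valiant [10] prove that Thompson sampling is $2$-competitive for the number of mistakes in bandits with independent arms. We consider regret in MDPs with arbitrarily correlated transitions.

**Conservative Dual Updates.** CDPO computes the optimal policy $q_t$ of the least squares model. It then maximizes posterior expected value within a trust region around $q_t$. Neither step rewards information, so CDPO shares the familiar failure of greedy rules [11].

**Proposition 3.1 (Linear Regret of CDPO).** *There is a two-model problem with bounded states, sub-Gaussian noise and Lipschitz values on which PSRL has Bayesian regret at most $4/3$ for all $T$, while CDPO has Bayesian regret at least $(T-1)/96$. This holds for every trust-region radius and tie-breaking rule.*

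This contradicts the comparison and regret theorems in Sections 5.1 and 5.3 of [1]. Their proofs sum confidence widths along policies that are not executed, whereas the width lemma of [2] applies to the observed data.

## 4 Robust-Reference Dual Policy Optimization

### 4.1 RDPO Framework

Fix integers $1\le n\le T$ and $k\ge1$, and set $b=\lceil H^{1/k}\rceil$ and $\kappa=kb$. Define

$$G_f(\pi)=V^f_{\pi_f}-V^f_\pi+1/n,\qquad \Delta_t(\pi)=\mathbb E_{f\sim\phi_t}G_f(\pi),$$

and let $d_{f,g}(s,a)=D^2\big(f(\cdot|s,a),g(\cdot|s,a)\big)$.

**Referential Update.** At each $(s,a)$, choose $g\in\mathcal F$ minimizing

$$\min\big\{r:\ \phi_t\{f:d_{f,g}(s,a)\le r\}\ge1/2\big\},$$

and set $\tilde f_t(\cdot|s,a)=g(\cdot|s,a)$. Let $\hat q_t$ be an optimal Markov policy of $\tilde f_t$.

The posterior mean would not serve here. One model of mass $1/H$ that disagrees at every step can divert the mean MDP with constant probability.

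We also keep an incumbent policy, starting from $q_1=\hat q_1$. Set $q_t=\hat q_t$ if $\Delta_t(\hat q_t)<\Delta_t(q_{t-1})/2$, which we call a *switch*. Otherwise set $q_t=q_{t-1}$. Thus $M_t:=\Delta_t(q_t)\le2\Delta_t(\hat q_t)$.

Models under which the incumbent performs poorly receive extra weight:

$$u_t(f)=1+\frac{G_f(q_t)}{M_t},\qquad I_t(\pi)=\mathbb E_{f\sim\phi_t}\big[u_t(f)\,D^2(P^f_\pi,P^{\tilde f_t}_\pi)\big].$$

Note that $1\le u_t\le n+2$, $\mathbb E_{\phi_t}u_t=2$ and $I_t\le4$.

**Informative Update.** For each power of two $\lambda\in[1,4n]$, compute the policy $\pi_{t,\lambda}$ described below. Among these policies, $q_t$ and $\hat q_t$, execute one that minimizes

$$\frac{\Delta_t(\pi)}{\kappa I_t(\pi)+1/n}.\tag{1}$$

### 4.2 Practical Algorithm

**Planning with a Bonus ($k=1$).** Let $\pi_{t,\lambda}$ be optimal in $\tilde f_t$ for the reward

$$r_h(s,a)+\lambda\,\mathbb E_{f\sim\phi_t}\big[u_t(f)\,d_{f,\tilde f_t}(s,a)\big].$$

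This applies to arbitrary state spaces and model classes. Its weakness is that it can count the refutation of the same model $H$ times.

**Planning with Memory ($k\ge2$).** Let $\mathcal S,\mathcal A,\mathcal F$ be finite. A *block* is a nonempty interval $[ib^j,(i+1)b^j)\cap[0,H)$ with $0\le j<k$. At step $h$ the policy remembers the states at the starts of the $k$ blocks containing $h$:

$$z_h=\big(s_{b^j\lfloor h/b^j\rfloor}\big)_{0\le j<k}.$$

The memory contains $s_h$, and $(z_h,s_{h+1})$ determines $z_{h+1}$. So $\tilde f_t$ induces an MDP on memories. If $h$ lies in a block $B$ that starts at $h_0$, then $z_h$ determines $z_{h_0}$. Write $z_{h_0}=p_{B,h}(z_h)$.

Let $x_h(z,a)$ range over the occupancy measures of this MDP, and let $s$ denote the current state in $z$. Solve the linear program

$$\begin{aligned}
\max_{x,y}\quad&\sum_{h,z,a}r_h(s,a)\,x_h(z,a)+\lambda\sum_f\phi_t(f)u_t(f)\sum_{h,z,a}y_{f,h}(z,a)\\
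\text{s.t.}\quad&0\le y_{f,h}(z,a)\le d_{f,\tilde f_t}(s,a)\,x_h(z,a),\\
&\sum_{h\in B}\ \sum_{z:\,p_{B,h}(z)=z'}\ \sum_a y_{f,h}(z,a)\le\sum_a x_{h_0}(z',a)\quad\text{for all }f,B,z'.
\end{aligned}\tag{2}$$

The last constraint credits at most one refutation of each model per block, in conditional expectation. The policy $\pi_{t,\lambda}$ plays $a$ with probability proportional to $x_h(z_h,a)$.

Dynamic programming on memories evaluates (1). The Hellinger terms use the subprobability kernel $\sqrt{f\tilde f_t}$. Constant-factor errors in Hellinger distances affect only universal constants, so finite precision suffices. The total time is polynomial in $|\mathcal S|^k$, $|\mathcal A|$, $|\mathcal F|$, $H$, $T$ and the input length.

## 5 Analysis

Complete proofs are in the appendices.

### 5.1 Comparison between RDPO and Every Algorithm

Let $T\ge3$ and define

$$\Lambda=\begin{cases}\log(|\mathcal F|T)&\text{if $\mathcal F$ is finite and all dynamics are deterministic},\\(\mathcal C+\log T)\log T&\text{otherwise.}\end{cases}$$

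The initial state may be random in both cases. Set $K=\kappa\Lambda$ and run RDPO with $n=\lceil T/K\rceil$.

**Theorem 5.1 (RDPO Matches Every Algorithm in BayesRegret).** *For every prior $\phi$ and every algorithm $\mathbb A$,*

$$\mathrm{BayesRegret}(T,\mathrm{RDPO},\phi)\lesssim K\cdot\mathrm{BayesRegret}(n,\mathbb A,\phi)+\sqrt{KT}.$$

*In particular, the regret of RDPO is $O(K\cdot\mathrm{OPT}+\sqrt{KT})$.*

The competitor may be tailored to $\phi$ and use unlimited computation. It is charged only for its first $n$ episodes. No Lipschitz or coverage assumption is needed.

| $k$ | $\kappa$ | Computation |
|---|---|---|
| $1$ | $H$ | $O(\log T)$ single-MDP planning calls and evaluations of (1) per episode |
| $\lceil1/\varepsilon\rceil$ | $O(H^\varepsilon/\varepsilon)$ | polynomial time for fixed $\varepsilon$ |
| $\lceil\log_2H\rceil$ | $O(\log H)$ | quasi-polynomial time |

On the guessing example of Section 3, the theorem gives regret $O(\sqrt{T\log T})$, while that of PSRL is linear.

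*Proof sketch.* Define the cost of a policy in the reference model and the lowest price of information:

$$C_t(\pi)=M_t+V^{\tilde f_t}_{\hat q_t}-V^{\tilde f_t}_\pi,\qquad \rho_t=\inf_\pi\frac{C_t(\pi)}{I_t(\pi)+I_t(q_t)+I_t(\hat q_t)+1/n}.\tag{3}$$

A competitor cannot tell a typical model from $\tilde f_t$ before it has paid a constant fraction of $\rho_t$. Its regret therefore bounds $\rho_t$, up to $\sqrt n$ (Lemma B.4). RDPO buys information at $O(\kappa)$ times that price (Lemmas B.3 and B.5). Disagreement with the median model implies real information about $f^*$ (Lemma B.2), and only $O(\Lambda)$ of it can be collected (Lemma B.6). ∎

### 5.2 Global Optimality of RDPO

Substituting a PSRL bound into Theorem 5.1 would pay for the size of $\mathcal F$ twice. The next result avoids this.

**Theorem 5.2 (Transfer of PSRL Bounds).** *Suppose $\mathrm{BayesRegret}(n,\mathrm{PSRL},\mu)\le\mathcal D$ for every prior $\mu$ supported on at most $(4n)^5$ models of $\mathcal F$. Then, for every prior $\phi$,*

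$$\mathrm{BayesRegret}(T,\mathrm{RDPO},\phi)\lesssim K\mathcal D+\sqrt{KT}.$$

Assume bounded mean dynamics, additive $\sigma$-sub-Gaussian noise and $L$-Lipschitz future values, as in [2]. Let $d_E$ be the eluder dimension at scale $1/(TH)$. For the priors above, Theorem 1 of [2] gives $\mathcal D=\tilde O(L\sigma\sqrt{d_EnH})+\tilde O(d_E)$. The second term hides polynomial factors in $L$, $\sigma$, $H$ and the norm bound. Substitution yields the following.

**Corollary 5.3 (Asymptotic Bound).** *Under these assumptions, the regret of RDPO is*

$$\tilde O\big((1+L\sigma\sqrt{d_EH})\sqrt{KT}\big)+\tilde O(d_EK).$$

For Gaussian noise and fixed $H$, the leading term is $\tilde O(L\sigma\sqrt{d_Kd_ET}+\sqrt{d_KT})$. Apart from its second summand, this is the rate claimed in [1].

### 5.3 Optimality of the Competitive Factor

Let $\mathcal N=|\mathcal F||\mathcal S||\mathcal A|HT$.

**Theorem 5.4 (A Squared Logarithm Is Necessary).** *Fix $\varepsilon\in(0,1)$. Unless NP has randomized quasi-polynomial time algorithms, no algorithm running in time quasi-polynomial in $\mathcal N$ guarantees*

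$$\mathrm{BayesRegret}(T,\mathbb A,\phi)\le(\log\mathcal N)^{2-\varepsilon}\,\mathrm{OPT}+T^{1-\varepsilon}$$

*on all explicitly given problems with deterministic dynamics.*

On these problems RDPO attains the factor $O(\log^2\mathcal N)$ in quasi-polynomial time, with additive term $O(\sqrt T\log\mathcal N)$.

## 6 Conclusions & Future Work

Planning in one median model suffices to compete with Bayes-optimal exploration under every prior. For deterministic dynamics, the best quasi-polynomial time factor has logarithmic exponent two. For stochastic dynamics, our bounds place the exponent between two and three. We leave open whether a polylogarithmic factor is possible in polynomial time. Our results concern regret, and we do not claim the monotonic improvement property discussed in [1].

## References

[1] S. Zhang. Conservative dual policy optimization for efficient model-based reinforcement learning. NeurIPS, 2022.

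[2] I. Osband and B. Van Roy. Model-based reinforcement learning and the eluder dimension. NeurIPS, 2014.

[3] Z. Wang, D. Zhou, J. Lui and W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994.

[4] T. Goo and K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246.

[5] D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. arXiv:1403.5556.

[6] B. Hao and T. Lattimore. Regret bounds for information-directed reinforcement learning. NeurIPS, 2022.

[7] D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.

[8] D. Foster, N. Golowich and Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. arXiv:2301.08215.

[9] J. Z. Kolter and A. Ng. Near-Bayesian exploration in polynomial time. ICML, 2009.

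[10] M. Sellke and G. Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389.

[11] M. Rothschild. A two-armed bandit theory of market pricing. J. Economic Theory, 1974.

[12] L. Steimle, D. Kaufman and B. Denton. Multi-model Markov decision processes. IISE Transactions, 2021.

[13] D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.

[14] N. Garg, G. Konjevod and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. J. Algorithms, 2000.

[15] C. Chekuri and M. Pál. A recursive greedy algorithm for walks in directed graphs. FOCS, 2005.

[16] É. Bamas, S. Li and L. Rohwedder. Randomized rounding over dynamic programs. Preprint, 2025.

[17] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. STOC, 2003.

[18] T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. RANDOM, 2009.

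[19] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. Annals of Statistics, 1999.

## A Proofs

### A.1 Proof of Theorem 5.1

If $K>T$, the bound is trivial, so assume $K\le T$. Let $R_f$ be the expected $n$-episode regret of $\mathbb A$ when it is run from scratch in model $f$. Set $Z(f)=R_f+\sqrt n\in[1,2n]$ and $\bar Z=\mathbb E_\phi Z$.

Lemma B.4 with $\mu=\phi_t$ gives $\rho_t\lesssim\mathbb E_tZ(f^*)$. Lemma B.5 and the tower property then give

$$\mathrm{BayesRegret}(T,\mathrm{RDPO},\phi)\le\mathbb E\sum_t\Delta_t(\pi_t)\lesssim\mathbb E\big[Z(f^*)(\kappa\mathcal I+T/n)\big],\tag{4}$$

where $\mathcal I=\sum_tI_t(\pi_t)\le4T$.

In the general case, Lemma B.6(i) yields

$$\mathbb E[Z(f^*)\mathcal I]\lesssim\Lambda\bar Z+8nT\cdot T^{-2}\lesssim\Lambda\bar Z.$$

In the deterministic case, let $\nu=\phi Z/\bar Z$. Then $1/\phi\le2n/\nu$ on the support, and $\nu$ has entropy at most $\log|\mathcal F|$. Lemma B.6(ii) yields

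$$\mathbb E[Z(f^*)\mathcal I]\lesssim\bar Z\,\mathbb E_\nu\log\frac T{\phi(f)}\le\bar Z\log(2nT|\mathcal F|)\lesssim\Lambda\bar Z.$$

Since $T/n\le K$, (4) is $O(K\bar Z)$. Finally, $K\sqrt n\le\sqrt{2KT}$. ∎

### A.2 Proof of Theorem 5.2

Again assume $K\le T$. Fix $t$ and the history. Draw $m=(4n)^5$ independent models $f_1,\dots,f_m$ from $\phi_t$. Let $\mu$ be their empirical distribution, and let $\Pi'=\{\pi_{f_j}\}_{j\le m}$. We check condition (6) of Lemma B.4.

Every averaged quantity lies in $[0,6n]$. For the policy $\pi_{f_j}$, the $j$-th sample contributes at most $6n/m\le1/(2n)$. Conditional on $f_j$, the other samples are independent with mean $I_t(\pi_{f_j})$. By Hoeffding's inequality, their average exceeds this mean by $1/(2n)$ with probability at most

$$\exp\big(-(m-1)/(72n^4)\big)\le e^{-14n}.$$

The same bound covers the three one-sided conditions involving $q_t$. Since $(m+3)e^{-14n}<1$, some realization of $\mu$ satisfies (6).

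PSRL with prior $\mu$ plays only policies in $\Pi'$. Hence $\rho_t\lesssim\mathcal D+\sqrt n$ at every history. Lemma B.6 gives $\mathbb E\mathcal I\lesssim\Lambda$. By Lemma B.5, the regret is $O((\mathcal D+\sqrt n)(K+T/n))$. ∎

### A.3 Proof of Theorem 5.4

In Group Steiner Tree on trees, we are given a rooted tree with edge costs and groups of nodes. We seek the cheapest rooted subtree that meets every group. Halperin and Krauthgamer [17] give a randomized quasi-polynomial reduction from NP to approximating this problem within $\log^{2-\delta}$ of the input size, for every fixed $\delta>0$.

Guess the most expensive edge of an optimal solution, delete costlier edges, and round the remaining costs. At the loss of a factor two, the costs become polynomially bounded integers, with optimum $\mathrm{opt}\ge1$. Let $N$ be polynomial in the input size and bound the number of nodes, the number of groups and the total cost. We may assume that $N$ is large and that no group contains the root.

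**Construction.** Set $m=N^{\lceil6/\varepsilon\rceil}$, $T=mN^4$ and $H=2N+1$. The initial state is a uniform index $i\in[m]$. The first action either guesses a label $y\in[2T]$ or enters the root of copy $i$ of the tree.

- A guess leads to an absorbing state. Each of the remaining $2N$ steps pays $1/(2N)$ if the guess is correct and $0$ otherwise.
- In the tree, staying pays $1/(4N)$, and crossing an edge of cost $c$ pays $(1-c/N)/(4N)$. A walk of total cost $w$ therefore returns $1/2-w/(4N^2)$.

In the *null model*, no guess is correct. In model $(i,g,y)$, the label $y$ is correct. In that model, a move into group $g$ in copy $i$ leads instead to an absorbing state that displays $y$ and pays $1/(4N)$ per step.

The null model has prior mass $1-N^{-2}$, and the remaining mass is uniform over the triples. All dynamics are deterministic, and $\mathcal N$ is polynomial in $N$.

**The optimal regret.** Tour an optimal subtree on the first visit to each copy, and stay at the root on later visits. Once a label is displayed, guess it forever. The regret is at most $m\cdot\mathrm{opt}/(2N^2)$ in the null model, and at most $m$ in expectation in any other model. Thus $\mathrm{OPT}\le2m\cdot\mathrm{opt}/N^2$.

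Also $T^{1-\varepsilon}\le m/N^2$. An algorithm with the stated guarantee therefore has regret at most $\Gamma m\cdot\mathrm{opt}/N^2$, where $\Gamma=2(\log\mathcal N)^{2-\varepsilon}+1\le N$.

**Extracting a subtree.** Simulate that algorithm in the null model. Let $U$ be the subtree it visits in a uniformly random copy. The null model has mass at least $1/2$, and every visited edge is paid for. Hence $\mathbb E\,\mathrm{cost}(U)\le8\Gamma\,\mathrm{opt}$.

Let $p$ be the probability that $U$ misses some group. Draw $(i,g,y)$ independently of the simulation. With probability at least $p/(2N)$, the null run neither visits $g$ in copy $i$ nor guesses $y$. With the same random choices, the run in model $(i,g,y)$ is then identical and has regret at least $T/2$. Therefore

$$N^{-2}\cdot\frac p{2N}\cdot\frac T2\le\frac{\Gamma m\cdot\mathrm{opt}}{N^2}\le m,$$

so $p\le4/N$. By Markov's inequality, $U$ is feasible and costs at most $16\Gamma\,\mathrm{opt}$ with probability at least $1/4$. Repetition gives an $O(\log^{2-\varepsilon}N)$ approximation, and [17] applies with $\delta=\varepsilon/2$. ∎

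### A.4 Proof of Proposition 3.1

Let $\mathcal S=[-3/2,3/2]\cup\{2\}$, $s_0=2$ and $H=2$, with actions *safe* and *risky*. The next state is its mean plus uniform noise on $[-1,1]$. Under $f_\pm$, the mean is $\pm1/2$ at $(2,\text{risky})$ and zero elsewhere. The return is $(2s_1+3)/6$, clipped to $[0,1]$, and $\phi(f_+)=1/4$.

Values are Lipschitz for all policies, because actions matter only at the isolated state $2$. Using this reward at every step of a discounted problem only multiplies all gaps by $\gamma$.

A risky trial identifies the model with probability $1/2$ and otherwise leaves the posterior unchanged. PSRL thus identifies the model in eight episodes on average, and loses at most $1/6$ in each.

Under $f_+$, the noise of the first risky trial puts $s_1$ in $(-1/2,0)$ with probability $1/4$. After such a trial, least squares strictly prefers $f_-$, so the referential policy is safe. The posterior mean of the risky next state is still $-1/4$, so every maximizer in the conservative update is also safe. Safe episodes change neither comparison.

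On this event CDPO takes at most one risky trial. Its Bayesian regret is at least $\frac14\cdot\frac14\cdot\frac16(T-1)$. ∎

## B Useful Lemmas

**Lemma B.1 (Sequential Hellinger Distance).** *Let $P,Q$ be laws of a finite sequence. Let $d_i$ be the squared Hellinger distance between their conditional laws of entry $i$ given the past, and let $\psi=\min\{1,\sum_id_i\}$. Then*

$$\tfrac13\,\mathbb E_P\psi\le D^2(P,Q)\le24\,\mathbb E_P\psi.$$

*Proof.* All expectations are under $P$, and $D=D(P,Q)$. Let $L_i$ be the square root of the likelihood ratio of $Q$ to $P$ on the first $i$ entries, with final value $L$. Then

$$\mathbb E[L_i\mid\text{past}]=L_{i-1}(1-d_i/2),\qquad D^2=2-2\mathbb EL=\mathbb E\sum_iL_{i-1}d_i.$$

Both $L_i$ and $L_i^2$ are supermartingales. So $\mathbb E(L_\theta-1)^2\le D^2$ at every stopping time $\theta$.

The process $L_i\prod_{j\le i}(1+d_j/2)$ is also a supermartingale. Thus $\mathbb E[L(1+\psi/2)]\le1$, which gives $\mathbb E[L\psi]\le D^2$. Since $1\le2L+(L-1)^2$, we obtain $\mathbb E\psi\le3D^2$.

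For the other direction, let $\theta\ge0$ be the last index with $\sum_{i\le\theta}d_i\le1$. It is a stopping time because $d_i$ is predictable. Given the first $\theta$ entries, the terms $L_{i-1}d_i$ with $i>\theta$ have expected sum at most $2L_\theta$. They are present only if $\psi=1$.

On $\{i\le\theta\}$, the process $L_j/\prod_{l=i}^j(1-d_l/2)$ stopped at $\theta$ is a martingale, and the product is at least $1/2$. Hence $L_{i-1}\le2\mathbb E[L_\theta\mid\text{first }i-1\text{ entries}]$. Adding the two parts,

$$D^2\le4\mathbb E[L_\theta\psi]\le4\mathbb E\psi+4D\sqrt{\mathbb E\psi}.$$

Therefore $D^2\le(2+2\sqrt2)^2\,\mathbb E\psi\le24\,\mathbb E\psi$. ∎

For trajectories under a common policy, the lemma applies with $\psi_{f,g}=\min\{1,\sum_hd_{f,g}(s_h,a_h)\}$. The expectation may be taken under either model.

In Lemmas B.2–B.5 we fix $t$ and the history and drop the index $t$. Write

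$$\tilde V_\pi=V^{\tilde f}_\pi,\qquad D_f(\pi)=D(P^f_\pi,P^{\tilde f}_\pi),\qquad I_0=I(q)+I(\hat q)+1/n.$$

Since returns lie in $[0,1]$ and $u\ge1$,

$$|V^f_\pi-\tilde V_\pi|\le D_f(\pi),\qquad\mathbb E_{\phi_t}D_f(\pi)\le\sqrt{I(\pi)}.\tag{5}$$

**Lemma B.2 (Median Reference Model).** *For every $f\in\mathcal F$ and every policy $\pi$,*

$$D_f(\pi)^2\le576\,\mathbb E_{g\sim\phi_t}D^2(P^f_\pi,P^g_\pi).$$

*Proof.* Fix $(s,a)$, and let $r$ be the minimum value in the definition of $\tilde f$. We claim that

$$\phi_t\{g:d_{f,g}\ge d_{f,\tilde f}/4\}\ge1/2.$$

If $d_{f,\tilde f}\ge4r$, the triangle inequality for $D$ shows that every $g$ with $d_{g,\tilde f}\le r$ qualifies. If $d_{f,\tilde f}<4r$, minimality of $r$ shows that $\{g:d_{f,g}\le d_{f,\tilde f}/4\}$ has mass less than $1/2$. This proves the claim.

Now fix a trajectory. Choose $0\le w_h\le d_{f,\tilde f}(s_h,a_h)$ with $\sum_hw_h=\psi_{f,\tilde f}\le1$. Then

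$$\psi_{f,g}\ge\sum_h\frac{w_h}4\,\mathbf 1\big\{d_{f,g}(s_h,a_h)\ge d_{f,\tilde f}(s_h,a_h)/4\big\}.$$

So $\mathbb E_g\psi_{f,g}\ge\psi_{f,\tilde f}/8$. Take expectations under $P^f_\pi$ and apply both halves of Lemma B.1. ∎

**Lemma B.3 (Planning Guarantee).** *For every $\lambda$ and every policy $\pi$,*

$$\tilde V_{\pi_\lambda}+6\kappa\lambda\,I(\pi_\lambda)\ge\tilde V_\pi+\lambda I(\pi)/24.$$

*Proof.* All trajectories are drawn from $\tilde f$. For $k=1$, combine the optimality of $\pi_\lambda$ with Lemma B.1 and

$$\psi_{f,\tilde f}\le\sum_hd_{f,\tilde f}(s_h,a_h)\le2H\psi_{f,\tilde f}.$$

Let $k\ge2$. Run $\pi$, and let $x$ be its occupancy measure on memories. Let $\xi_{f,h}$ be the increment of $\min\{1,\sum_{i\le h}d_{f,\tilde f}(s_i,a_i)\}$ at step $h$, and set

$$y_{f,h}(z,a)=\mathbb E\big[\xi_{f,h}\mathbf 1\{z_h=z,\,a_h=a\}\big].$$

Each increment is at most $d_{f,\tilde f}(s_h,a_h)$, and the increments sum to at most one on every path. So $(x,y)$ is feasible in (2). By Lemma B.1, its objective is at least $\tilde V_\pi+\lambda I(\pi)/24$.

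Now let $(x,y)$ be optimal and run $\pi_\lambda$, whose occupancy measure is $x$. Fix $f$, and set

$$m_h=y_{f,h}(z_h,a_h)/x_h(z_h,a_h),\qquad N=\sum_hm_h.$$

Then $m_h\le d_{f,\tilde f}(s_h,a_h)\le2$ and $\mathbb EN=\sum_{h,z,a}y_{f,h}(z,a)$.

The memory process is Markov under $\pi_\lambda$. By the last constraint in (2), the sum of $m_h$ over a block has expectation at most one, given the entire history up to the start of that block. The steps after any $h$ split into at most $k(b-1)$ blocks. Consequently,

$$\mathbb EN^2\le\big(2+2k(b-1)\big)\mathbb EN\le2\kappa\,\mathbb EN.$$

Since $\psi_{f,\tilde f}\ge\min\{1,N\}\ge N/\kappa-N^2/(4\kappa^2)$, we obtain

$$\mathbb EN\le2\kappa\,\mathbb E\psi_{f,\tilde f}\le6\kappa D_f(\pi_\lambda)^2.$$

The optimal objective is therefore at most $\tilde V_{\pi_\lambda}+6\kappa\lambda I(\pi_\lambda)$. ∎

**Lemma B.4 (Every Algorithm Pays the Price).** *Let $\mathbb A$ always play in a set $\Pi'$ of policies. Let $\mu$ be a distribution on $\mathcal F$ with*

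$$|\mathbb E_\mu G_f(q)-M|\le\frac1n,\qquad\mathbb E_\mu\big[u(f)D_f(\pi)^2\big]\le I(\pi)+\frac1n\quad\text{for all }\pi\in\Pi'\cup\{q\}.\tag{6}$$

*Then $\rho\lesssim\mathrm{BayesRegret}(n,\mathbb A,\mu)+\sqrt n$.*

*Proof.* Define $\mathbb A$ arbitrarily within $\Pi'$ on histories it considers impossible. By conditioning on its random seed, assume that it selects policies $\pi^1,\dots,\pi^n$ deterministically from the data.

Set $\alpha=2^{-11}$, and let $\tau$ be the largest $j\in\{0,\dots,n\}$ with $\sum_{i\le j}C(\pi^i)\le\alpha\rho$. All sums below run over $i\le\tau$. By (3) and $M\le C\le3$, every path satisfies

$$\sum\big(I(\pi^i)+I_0\big)\le\alpha,\qquad\tau\le\alpha n<n,\qquad\tau M\le\alpha\rho,\qquad\sum C(\pi^i)>\alpha\rho-3.\tag{7}$$

Define

$$Y_f=\sum\big(G_f(q)+\tilde V_q-\tilde V_{\pi^i}\big),\qquad X_f=\min\Big\{\alpha\rho\,u(f),\ \sum G_f(\pi^i)\Big\}.$$

We have $Y_f\le\tau G_f(q)+\alpha\rho\le\alpha\rho\,u(f)$. Together with (5), this gives

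$$X_f\ge Y_f-\sum\big(D_f(q)+D_f(\pi^i)\big).$$

Fix a path and average over $f\sim\mu$. By (6), (7) and Cauchy–Schwarz, the subtracted sum has average at most $2\alpha\sqrt n$.

Next, $M\le2\Delta(\hat q)$ and (5) give $\tilde V_{\hat q}-\tilde V_q\le M/2+2\sqrt{I_0}$. Also $\tau\sqrt{I_0}\le\alpha\sqrt n$. Hence $\mathbb E_\mu Y_f\ge\frac12\sum C(\pi^i)-\alpha-2\alpha\sqrt n$. On every path, therefore,

$$\mathbb E_\mu X_f\ge\alpha\rho/2-2-4\alpha\sqrt n.\tag{8}$$

Let $\mathbb E^f$ and $\tilde{\mathbb E}$ refer to running $\mathbb A$ in $f$ and in $\tilde f$. Replace every episode after $\tau$ by a blank. Whether $i\le\tau$ is known before episode $i$, and $X_f$ is a function of this censored sequence. Lemma B.1 and $D_{\rm TV}\le D$ give

$$\tilde{\mathbb E}X_f-\mathbb E^fX_f\le\alpha\rho\,u(f)\sqrt{24\,\tilde{\mathbb E}\sum D_f(\pi^i)^2}.$$

Since $M\ge1/n$, (6) implies $\mathbb E_\mu u\le3$. By Cauchy–Schwarz, (6) and (7), the right side has $\mu$-average at most $\alpha\rho\sqrt{72\alpha}\le\alpha\rho/4$.

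Finally, $\mathbb E_\mu\mathbb E^fX_f\le\mathrm{BayesRegret}(n,\mathbb A,\mu)+1$. Combining these bounds with (8),

$$\alpha\rho/4\le\mathrm{BayesRegret}(n,\mathbb A,\mu)+3+4\alpha\sqrt n.\qquad∎$$

**Lemma B.5 (One-Episode Regret).** *The executed policy satisfies*

$$\Delta(\pi_t)\lesssim(\rho+\sqrt n)\big(\kappa I(\pi_t)+1/n\big).$$

*Proof.* Set $Z=\rho+\sqrt n$. If $24Z>2n$, then $q$ already has ratio (1) at most $2n<24Z$.

Otherwise the grid contains some $\lambda\in[24Z,48Z)$. As $Z>\rho$, some $\pi$ has $C(\pi)\le Z(I(\pi)+I_0)$. Lemma B.3 then gives

$$C(\pi_\lambda)\le288\,\kappa Z\,I(\pi_\lambda)+ZI_0.$$

By (5), every policy satisfies $\Delta(\pi')\le C(\pi')+\sqrt{I(q)}+\sqrt{I(\pi')}$. Moreover, $\Delta(q)=M=C(\hat q)\le C(\pi_\lambda)$ and $\sqrt I\le\sqrt n\,(I+1/n)$. Thus

$$\sum_{\pi'\in\{q,\hat q,\pi_\lambda\}}\Delta(\pi')\lesssim Z\sum_{\pi'\in\{q,\hat q,\pi_\lambda\}}\big(\kappa I(\pi')+1/n\big).$$

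One of these candidates has ratio $O(Z)$, and hence so does $\pi_t$. ∎

**Lemma B.6 (Information Budget).** *Let $\mathcal I=\sum_{t\le T}I_t(\pi_t)$.*

*(i) With probability at least $1-T^{-2}$, we have $\mathcal I\lesssim(\mathcal C+\log T)\log T$.*

*(ii) If $\mathcal F$ is finite with deterministic dynamics, then $\mathbb E[\mathcal I\mid f^*=f]\lesssim\log(T/\phi(f))$ whenever $\phi(f)>0$.*

*Proof of (i).* Let $\bar P_t=\mathbb E_{\phi_t}P^f_{\pi_t}$ and $J_t=\mathbb E_{\phi_t}[u_t(f)D^2(P^f_{\pi_t},\bar P_t)]\le4$. Lemma B.2 and the triangle inequality through $\bar P_t$ give $I_t(\pi_t)\lesssim J_t$, because $u_t\ge1$ has mean two. Set $\ell=\mathcal C+\log T$.

Divide the episodes into epochs. If an epoch starts at $e$, the next starts at the first $e'\in(e,T]$ at which one of the following occurs:

- the incumbent switches;
- $\Delta_{e'}(q_e)<M_e/4$;
- $\sum_{e\le t<e'}J_t>16\ell$.

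Set $e'=T+1$ if there is no such time. Each epoch contributes at most $16\ell+4$ to $\sum J_t$. It remains to bound the number of epochs.

Condition on the history at $e$. Let $\nu=u_e\phi_e/2$, a probability distribution with $\nu\le T\phi_e$. Write $\mathbb P_f$ for the law of the remaining episodes under $f$, and $\mathbb P_\nu,\mathbb P_{\phi_e}$ for its mixtures. Within the epoch, $u_t\le4u_e$. The bound $D^2\le\mathrm{KL}$ and the chain rule give

$$\mathbb E_e\sum_{e\le t<e'}J_t\le8\,\mathbb E_\nu\mathrm{KL}(\mathbb P_f\|\mathbb P_{\phi_e})\le8\big(\mathbb E_\nu\mathrm{KL}(\mathbb P_f\|\mathbb P_\nu)+\log T\big)\le8\ell.$$

So the epoch's sum is at most $16\ell$ with probability at least $1/2$.

Let $Y=\Delta_{e'}(q_e)/M_e$, which has conditional mean one by optional stopping. Let $W=\sqrt{M_{e'}/M_e}$ if $e'\le T$, and $W=0$ otherwise. We always have $W\le\sqrt Y\le(1+Y)/2$.

If the epoch's sum is at most $16\ell$, then $W=0$, or a switch gives $W\le\sqrt{Y/2}$, or $Y<1/4$. In each case $W\le(1+Y)/2-1/8$. Hence $\mathbb E_eW\le15/16$.

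Since $M_t\in[1/n,2]$, iteration shows that there are more than $j$ epochs with probability at most $\sqrt{2n}\,(15/16)^j$. For $j=\lceil48\log T\rceil$, this is at most $T^{-2}$.

*Proof of (ii).* The posterior is $\phi$ restricted to the models consistent with the data. Let $w_t$ be their prior mass and $v_t=w_tM_t$. Under $f$, episode $t$ refutes a model $g$ with probability exactly $D^2(P^f_{\pi_t},P^g_{\pi_t})/2$. A switch can only decrease $v_{t+1}$. Using $\log(1/x)\ge1-x$ for both potentials,

$$\mathbb E_t\Big[\log\frac{w_tv_t}{w_{t+1}v_{t+1}}\,\Big|\,f^*=f\Big]\ge\frac12\,\mathbb E_{g\sim\phi_t}\big[u_t(g)D^2(P^f_{\pi_t},P^g_{\pi_t})\big]\gtrsim I_t(\pi_t).$$

The last step uses the triangle inequality through $P^f_{\pi_t}$ and Lemma B.2. Since $\phi(f)^2/n\le w_tv_t\le2$, summing over $t$ proves the claim. ∎

## C Additional Related Work

The dual structure of RDPO comes from [1], and the ratio (1) adapts information-directed sampling [5]. Simulating a competitor in a reference model, as in Lemma B.4, is the lower-bound method of [7, 8].

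The median at a single state-action pair is the metric median of Nemirovski and Yudin, as presented in [13]. Lemma B.2 shows that these local choices control whole trajectories. Lemma B.1 is a form of known Hellinger chain inequalities [18, 7], proved here for completeness.

Program (2) draws on approximation algorithms for covering problems. Recursive splitting of paths appears in [15], hierarchical relaxations of dynamic programs in [16], and second-moment rounding in [14]. We also recall a similar trade-off between memory and approximation in work of Rohwedder and Zenklusen on submodular MDPs. We claim no novelty for the rounding technique itself. The median model is what allows it to be applied to Bayesian exploration.
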